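# How Much Memory Do Reward Machines Need for Multi-Agent Equilibrium Design?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward machines are finite-state incentive schemes with which a designer reshapes the Nash equilibria of a concurrent mean-payoff game. They are known to outperform memoryless subsidies. We ask how many states they need. Our designer is judged by the best pure finite-memory equilibrium, pays for her rewards but faces no cap on a single step, and accepts an additive loss independent of the weights. For a fixed number $n$ of players and games with $m$ states, the worst-case answer is $\Theta(m)$ when $n\ge3$, but only $\Theta(\log^2m)$ for two players and $\Theta(\log m)$ for one. The jump occurs because players do not see one another's actions. If they do, the answer is $\Theta(\log^n m)$, and in turn-based games it is $\Theta(\log m)$. Our machines lose at most $2n$. Finally, if the cap is imposed, or if the worst equilibrium counts, no general bound in terms of $n$ and $m$ exists.

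## 1 Introduction

Multi-agent systems with quantitative goals are often modelled as mean-payoff games, and their likely behaviours as Nash equilibria. When these behaviours are unsatisfactory, *equilibrium design* [2] lets a designer pay the players in order to change them.

Najib and Perelli [1] proposed that the payments be made by a *reward machine*: a Mealy machine that reads the states of the game and issues non-negative integer rewards at the designer's expense. They showed that such machines can beat memoryless subsidy schemes, and gave an example in which ever larger machines do ever better. This leaves open how much memory a designer really needs. In their example, the growing memory serves to pay one unit more and more rarely, so it gains less than one unit in total.

We ask how many states are needed to come within a bounded amount of the best machine of any size. We study the optimistic setting of [1], where the best equilibrium counts, and we lift the cap on the reward paid in one step. It is not obvious that the answer is independent of the weights. A good equilibrium may have to mix several cycles in proportions that depend on them, and a machine that checks these proportions has to count.

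We show that counting is never necessary. For $n$ players and $m$ states, $(5n+11)m+2$ machine states bring the designer within $2n$ of the optimum. The players do the counting, and where necessary they answer a deviation by switching the machine off. We also show that $(m-3)/20$ states can be necessary, already with three players.

This lower bound depends on the players' uncertainty about who deviated. When they know whom to punish, the machine can be exponentially smaller. For fixed $n$, the bounds are as follows.

| Setting | States necessary and sufficient |
|---|---|
| Model of [1], $n\ge3$ | $\Theta(m)$ |
| Model of [1], $n\le2$ | $\Theta(\log^n m)$ |
| Players also observe actions | $\Theta(\log^n m)$ |
| Turn-based games | $\Theta(\log m)$ |

The machine reads only states in every row. Thus what the *players* observe determines how much the *designer* must remember. The appendix shows that both optimism and the lifting of the cap are needed for a general bound.

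**Related work.** The closest work is [1]. Similar separations are known between dynamic and static taxes in games with temporal goals [4], and between history-dependent and Markovian contracts in MDPs [5]. Gupta et al. [3] compute optimal incentives in turn-based mean-payoff games. Their incentives are arbitrary functions of the history, paid while the play follows a prescribed path. To our knowledge, none of these works gives tight bounds on the memory of the incentive scheme.

We borrow several tools. Mixing cycles and sustaining a path by punishment are standard [6]. Sets of suspects come from Bouyer et al. [7], and balancing two payoffs against each other is familiar from multi-dimensional games [8]. Our potentials are energy progress measures [9]. Lemma 6, and the nested intervals of Section 5.2, come from the logarithmic bounds on subcolourings of interval graphs [10]. We do not use the algorithmic results of [1].

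## 2 Preliminaries

We follow the model of [1]. Logarithms are to base 2.

**Games.** A game $\mathcal G$ has players $[n]=\{1,\dots,n\}$, a set $\mathrm{St}$ of $m$ states, and an initial state $s_{\rm in}$. At a state $s$, each player chooses from a finite non-empty set of actions, and the action profile $\vec a$ determines the next state $\mathrm{tr}(s,\vec a)$. The players have weights $w_i:\mathrm{St}\to\mathbb Z$, and the designer has weights $w_g:\mathrm{St}\to\mathbb Z$. We put $W=\max_{i\in[n]}(\max w_i-\min w_i)$. A game is *turn-based* if at each state at most one player has several actions. A *transition* of a path is a pair of consecutive states.

**Strategies.** Strategies are deterministic, have finite memory, and read only the sequence of states. In the variant with *public actions*, as in [6], they also read past action profiles. Outcomes are ultimately periodic. We write $\mathrm{mp}(w,\pi)$ for the long-run mean of $w$ on $\pi$, and the payoffs are the means of the $w_i$ and of $w_g$.

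Given a strategy profile, a player *can produce* a path or history if it arises when he alone changes his strategy. A player who can make each successive step of an ultimately periodic path can produce that path, because he can simulate the other strategies with finite memory.

**Nash equilibrium.** A profile is an equilibrium if no player can produce a path that pays him more. The supremum and infimum of the designer's payoff over equilibria are $\mathrm{bestNE}(\mathcal G)$ and $\mathrm{worstNE}(\mathcal G)$. As in [1], both equal $\min w_g$ if there is no equilibrium.

**Reward machines.** A reward machine is $\mathcal M=(Q,q_0,\delta,\tau)$, with $Q$ finite, $\delta:Q\times\mathrm{St}\to Q$ and $\tau:Q\times\mathrm{St}\to\mathbb N^n$. The game $\mathcal G\dagger\mathcal M$ has states $(s,q)$. There, player $i$ receives $w_i(s)+\tau_i(q,s)$, the designer receives $w_g(s)-\sum_i\tau_i(q,s)$, and the machine moves to $\delta(q,s)$. The machine has *budget* $\beta$ if $\sum_i\tau_i\le\beta$ everywhere. Its state is a finite-memory function of the history, so we identify the strategies and paths of the two games.

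## 3 Memory for Equilibrium Design

Let $\mathrm{opt}(\mathcal G)=\sup_{\mathcal M}\mathrm{bestNE}(\mathcal G\dagger\mathcal M)$, over machines of every size and budget. Let $\mathrm{opt}_k(\mathcal G)$ be the same supremum over machines with at most $k$ states.

**Definition 1 (Memory requirement).** $\mathrm{mem}(n,m)$ is the least $k$ such that the *loss* $\mathrm{opt}(\mathcal G)-\mathrm{opt}_k(\mathcal G)$ is bounded over all games with $n$ players and at most $m$ states.

**Example 1.** A single player starts at $a$, where he may stay or move to $b$. From $b$ he returns to $a$. The weights $(w_1,w_g)$ are $(-\Delta,2\Delta)$ at $a$ and $(\Delta,-2\Delta)$ at $b$. A memoryless subsidy at $a$ also rewards the cycle $ab$, and staying becomes optimal only when that subsidy is at least $2\Delta$. Hence $\mathrm{opt}_1=0$. A two-state machine that pays $\Delta$ at $a$ until the first visit to $b$ earns the designer $\Delta$. So memory can be worth an unbounded amount.

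**Theorem 1.** *Fix the number $n$ of players.*

1. *If $n\ge3$, then $(m-3)/20\le\mathrm{mem}(n,m)\le(5n+11)m+2$.*
2. *If $n\le2$, then $\mathrm{mem}(n,m)=\Theta(\log^nm)$.*
3. *For every $n$, the memory requirement is $\Theta(\log^nm)$ with public actions, and $\Theta(\log m)$ for turn-based games.*

*All upper bounds hold with loss at most $2n$, using machines of budget $4n(n+2)mW$.*

The term $2n$ is only a rounding cost. If rational rewards are allowed, rescaling the weights makes it arbitrarily small with the same number of states. The lower bounds never use the integrality of rewards.

## 4 Building Small Reward Machines

A machine that leaves no equilibrium does no better than the one-state machine that pays nothing. So fix any machine $\mathcal M_0$ and an equilibrium $\vec\sigma$ of $\mathcal G\dagger\mathcal M_0$, with outcome $\pi$ and payoffs $u_1,\dots,u_n,u_g$. It suffices to build a small machine with an equilibrium worth at least $u_g-2n$ to the designer.

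Put
$$z_i=\min(\lceil u_i\rceil,\max w_i),\qquad v_i=w_i-z_i .$$
Then $|v_i|\le W$. As rewards are non-negative, $v_i$ has mean at most $0$ on every path that $i$ can produce against $\vec\sigma$. Define
$$F(\rho)=\mathrm{mp}(w_g,\rho)-\sum_i\max\big(0,-\mathrm{mp}(v_i,\rho)\big).$$
Since $z_i<u_i+1$, we have $F(\pi)>u_g-n$.

Under a given machine, the *surplus* of $i$ on a path is the mean of $v_i+\tau_i$. The machine *supports* an ultimately periodic path $\rho$ if:

- **(S1)** every player has surplus at least $0$ on $\rho$;
- **(S2)** under some profile with outcome $\rho$, each player has surplus at most $0$ on every other path that he can produce.

**Lemma 2.** *If a machine supports $\rho$, then lowering some of its rewards gives a machine $\mathcal M$ with $\mathrm{bestNE}(\mathcal G\dagger\mathcal M)\ge F(\rho)-n$.*

*Proof.* Lower entries of $\tau$ by one unit at a time, for as long as this is possible without violating (S1). Condition (S2) persists, so its profile is an equilibrium. One decrement changes a mean by at most $1$. In the end, therefore, each player has either no rewards or a surplus below $1$. Either way, his mean reward on $\rho$ is at most $\max(0,-\mathrm{mp}(v_i,\rho))+1$. ∎

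We choose $\rho$ inside a graph of simple shape. A *necklace* is a directed graph whose vertices are labelled by states. It consists of:

- a simple cycle, the *spine*;
- a possibly empty path to the spine from a *root* labelled $s_{\rm in}$;
- at most $n+2$ further disjoint simple cycles, the *loops*, each meeting the rest of the graph in one vertex of the spine.

The vertices where loops are attached are *branching*. Every other vertex $x$ has a unique successor $x^+$. We apply functions of states to vertices through their labels.

**Lemma 3.** *There is a necklace $H$ with the following properties.*

- **(N1)** *Every edge is labelled by a transition of $\pi$. The two successors of a branching vertex have different labels.*
- **(N2)** *Every state labels at most $\ell=5n+11$ vertices.*
- **(N3)** *Every transition on the spine or on a loop also labels an edge that leaves a non-branching vertex of the spine.*
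- **(N4)** *Some ultimately periodic path $\rho$ from the root has $F(\rho)>u_g-n$.*

*Proof.* The transitions that recur in $\pi$ form a strongly connected graph, and a period of $\pi$ decomposes into simple cycles of that graph. By Carathéodory's theorem, the mean of $(w_1,\dots,w_n,w_g)$ on $\pi$ is a convex combination of its means on distinct simple cycles $c_1,\dots,c_r$, with $r\le n+2$. If $r=1$, take $c_1$ as the spine, with no loops.

Otherwise, join the cycles by simple paths into a closed walk $\gamma=c_1p_1\cdots c_rp_r$. It visits each state at most $2r$ times. Follow $\gamma$ cyclically from the start of $c_j$, and let $t_j$ be the place where it first stops going round $c_j$. This place exists because $\gamma$ uses a transition outside $c_j$. The shortest closed stretch of $\gamma$ that ends at $t_j$ is a rotation of $c_j$, so the places $t_j$ are distinct. Let the spine spell $\gamma\gamma$, and attach a rotated copy of $c_j$ at $t_j$ in the first copy of $\gamma$.

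In both cases, add a shortest path along transitions of $\pi$ from $s_{\rm in}$ to the spine. Now (N1) holds, and each state labels at most $4r+r+1\le\ell$ vertices. When there are loops, the second copy of $\gamma$ gives (N3). By repeating the loops suitably often on each tour of the spine, we approximate the mean vector of $\pi$ as closely as we wish. Since $F$ is continuous in that vector, (N4) follows. ∎

Fix such $H$ and $\rho$. It remains to support $\rho$. For each transition of $\pi$, fix an action profile that $\vec\sigma$ plays on an occasion when $\pi$ takes it. To *follow $\rho$* means to use these action profiles.

### 4.1 Arbitrary games

In this subsection, strategies read only states.

**Construction 1 (Tracking machine).** The states are $\mathsf{start}$, $\mathsf{dead}$ and the vertices of $H$. From $\mathsf{start}$, reading $s_{\rm in}$ leads to the root. From a vertex, reading the label of a successor leads to that successor. Everything else leads to $\mathsf{dead}$.

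For each cycle $c$ among the spine and the loops, choose one edge of $c$. When that edge is taken, pay each player $i$ the amount $\max(0,-\sum_{x\in c}v_i(x))$. Nothing else is paid.

The machine has at most $\ell m+2$ states and budget $4n(n+2)mW$. Every closed walk in $H$ decomposes into copies of the spine and the loops. Hence, on an ultimately periodic path of $H$, the surplus of $i$ is non-negative. It is zero if every cycle used infinitely often has non-positive $v_i$-sum.

The machine does not count repetitions of loops, so a deviator might try to collect its payments too often. The other players must prevent this without knowing who he is.

Let $\mathrm{susp}(s,\vec a,s')$ be the set of players $i$ who have an action $a_i'$ with $\mathrm{tr}(s,(\vec a_{-i},a_i'))=s'$. For $P\subseteq[n]$, we use the following terms.

- A profile started at $s$ is *$P$-safe* if no $i\in P$ can produce a path on which $v_i$ has positive mean.
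- The pair $(s,P)$ is *safe* if such a profile exists.
- An action profile $\vec a$ is *safe for $(s,P)$* if $(s',P\cap\mathrm{susp}(s,\vec a,s'))$ is safe for every $s'$.

If a $P$-safe profile begins with $\vec a$, then its continuation after $s'$ is $(P\cap\mathrm{susp}(s,\vec a,s'))$-safe, because means ignore prefixes. In particular, $\vec a$ is safe for $(s,P)$.

**Lemma 4.** *Let $(s,P)$ be safe. After any history ending in $s$, there is a profile against which no player of $P$ can obtain a positive surplus under the tracking machine.*

*Proof.* We use induction on $|P|$. The claim is immediate if $P$ is empty or the machine is dead.

Otherwise, the profile records the machine's state and a set of suspects. This set starts as $P$. At each step it is intersected with the set $\mathrm{susp}$ of the prescribed action profile and the observed transition. A deviator from $P$ always remains a suspect.

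The profile begins with a *main phase*, in which it prescribes only action profiles that are safe for the current state and $P$. The phase ends when the suspects shrink or the machine dies. The current state and suspects then form a safe pair. If the suspects have shrunk, we continue by induction. If not, we continue with a $P$-safe profile, and no more rewards are paid. So a deviator from $P$ has no positive surplus if the phase ends.

In the main phase we play a fixed $P$-safe profile $\vec\alpha$, with at most one exception. Call a transition $(t,t')$ *blockable* if some $\vec a$ that is safe for $(t,P)$ has $P\not\subseteq\mathrm{susp}(t,\vec a,t')$. If the spine or a loop carries a blockable transition, use (N3) to fix a non-branching spine vertex $x$ whose outgoing edge carries it. When the machine is at $x$, prescribe the blocking action profile. This ends the phase: a move to $t'$ shrinks the suspects, and any other move kills the machine.

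Suppose that $i\in P$ deviates and the phase never ends. The play then stays in $H$ and is produced against $\vec\alpha$, so $v_i$ has mean at most $0$ on it.

If $x$ was fixed, the play avoids $x$ and eventually repeats a single loop. That loop has non-positive $v_i$-sum, so the surplus is zero.

Otherwise, no transition of the spine or the loops is blockable. Once the play is on these cycles, the continuation of $\vec\alpha$ is still $P$-safe, so its next action profile is safe. Hence $i$ can take any outgoing edge of $H$ with all of $P$ remaining suspect, after which the continuation is again $P$-safe. Iterating, he can reach and repeat any cycle of $H$. All these cycles therefore have non-positive $v_i$-sum, and the surplus is again zero.

The profile combines finitely many finite-memory profiles, so it has finite memory. ∎

**Theorem 5.** *The tracking machine supports $\rho$.*

*Proof.* We have already checked (S1). The profile $\vec\sigma$ is $[n]$-safe, and so are its continuations along $\pi$. Thus each action profile $\vec a$ used to follow $\rho$ at a state $s$ is safe for $(s,[n])$. Let the players follow $\rho$. If the play first leaves $\rho$ by moving from $s$ to $s'$, they apply Lemma 4 to $(s',\mathrm{susp}(s,\vec a,s'))$. This gives (S2). ∎

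### 4.2 When the players know whom to punish

We now merge most states of the tracking machine, using the following subcolouring bound (cf. [10]).

**Lemma 6.** *Given $r\ge1$ intervals $[a_x,b_x]$ with integer endpoints, one can assign each of them one of $\lfloor\log r\rfloor+1$ colours and an integer $L(x)\in[a_x,b_x]$ with the following property. If $x$ and $x'$ have the same colour and $a_x\le b_{x'}$, then $L(x)\le L(x')$.*

*Proof.* Let $L$ be the $\lceil r/2\rceil$-th smallest right endpoint. Give the first colour and the point $L$ to all intervals that contain $L$. At most $\lfloor r/2\rfloor$ intervals lie on each side, and we treat both sides recursively with the remaining colours. Two intervals of one colour then have the same point or are disjoint. If they are disjoint and $a_x\le b_{x'}$, then $x$ lies to the left of $x'$. ∎

**Lemma 7.** *For each player $i$ there is a function $\varphi_i:\mathrm{St}\to\{0,\dots,(m-1)W\}\cup\{\infty\}$, finite at every state that $i$ can reach against $\vec\sigma$, such that*
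$$v_i(s)+e_i(s)\le\varphi_i(s),\qquad\text{where } e_i(s)=\min_{\vec a_{-i}}\max_{a_i}\varphi_i(\mathrm{tr}(s,\vec a)).$$

*Proof.* Consider the zero-sum mean-payoff game with weight $v_i$ in which the others announce their actions and $i$ replies. In a finite turn-based zero-sum mean-payoff game, both sides have memoryless strategies that are optimal from every state [11].

Let $Z$ be the set of states of value at most $0$. Player $i$ cannot leave $Z$ against $\vec\sigma$, since he could then obtain a positive mean by simulating the others. The optimal strategy of the others keeps the play in $Z$ and allows no positive cycle there.

For $s\in Z$, let $\varphi_i(s)$ be the maximum of $v_i(s_0)+\dots+v_i(s_{k-1})$ over paths $s=s_0,\dots,s_k$, with $k\ge0$, that are compatible with this strategy. The maximum is attained on a simple path. Every compatible successor $s'$ satisfies $v_i(s)+\varphi_i(s')\le\varphi_i(s)$. Put $\varphi_i=\infty$ outside $Z$. ∎

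**Construction 2 (Compressed machine).** For each $i$, apply Lemma 6 to the intervals $[\varphi_i(x^+),e_i(x)]$, where $x$ ranges over the non-branching vertices with $\varphi_i(x^+)<e_i(x)$. This gives colours $\chi_i(x)$ and points $L_i(x)$. For every other vertex, put $\chi_i(x)=*$ and $L_i(x)=e_i(x)$.

Number the vertices of each label with distinct numbers from $1$ to $\ell$. The *class* of a non-branching vertex $x$ consists of the number of $x^+$ and the colours $\chi_1(x),\dots,\chi_n(x)$. Each branching vertex forms its own class.

The machine's states are $\mathsf{start}$, $\mathsf{dead}$ and the classes. From $\mathsf{start}$, reading $s_{\rm in}$ leads to the class of the root, with no payment. Suppose that the machine reads $s$ in a class that contains a vertex $x$ with a successor $y$ labelled $s$. It then moves to the class of $y$ and pays
$$\tau_i=\max\big(L_i(x),\varphi_i(s)\big)-L_i(y)-v_i(s).\tag{1}$$
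In all other cases it moves to $\mathsf{dead}$ and pays nothing.

This is well defined. The class and $s$ determine $y$. If there are several choices of $x$, then either their colour is $*$ and the maximum in (1) is $\varphi_i(s)$, or their intervals share a left endpoint and their points coincide. Moreover $0\le\tau_i\le mW$, since $0\le L_i(y)\le e_i(s)\le\varphi_i(s)-v_i(s)$.

There are at most $n+4+\ell(\log(\ell m)+2)^n$ states. If $i$ has only one action at $x$, then $e_i(x)\le\varphi_i(x^+)$ and $\chi_i(x)=*$. In a turn-based game, each class therefore has at most one colour other than $*$, which leaves $O(n^2\log(\ell m))$ states.

**Theorem 8.** *The compressed machine supports $\rho$ if $n\le2$, if the game is turn-based, or if actions are public.*

*Proof.* Along $\rho$, the machine is in the class of the current vertex. By (1), a step from $x$ to $y$ has $v_i+\tau_i\ge L_i(x)-L_i(y)$. This telescopes to (S1).

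For (S2), we first claim that if $x$ and $x'$ are in one class and $y$ is a successor of $x$, then
$$\varphi_i(y)\le e_i(x')\quad\Longrightarrow\quad\max\big(L_i(x),\varphi_i(y)\big)\le L_i(x').\tag{2}$$
If $x$ is branching, then $x'=x$ and $L_i(x)=e_i(x)$. If $x$ is non-branching with colour $*$, then $L_i(x)\le\varphi_i(y)\le e_i(x')=L_i(x')$. Otherwise $\varphi_i(y)\le L_i(x)\le L_i(x')$ by Lemma 6. This proves (2).

Let the players follow $\rho$. After a deviation by $i$, the others always play actions that attain the minimum in $e_i$. With public actions they see who deviated, and in a turn-based game it is the player who had the choice. With two players, each punishes the other as soon as the play leaves $\rho$.

The first deviation leads to a state where $\varphi_i$ is finite, and every later transition $(s,s')$ has $\varphi_i(s')\le e_i(s)$. If the machine dies, the inequalities $v_i(s)\le\varphi_i(s)-\varphi_i(s')$ telescope. If it does not, let $y_t$ be the vertex that it determines at step $t$. By (1), and (2) with $x'=y_{t-1}$, that step has $v_i+\tau_i\le L_i(y_{t-1})-L_i(y_t)$. In both cases the surplus is at most $0$. ∎

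Theorems 5 and 8, with Lemma 2 and (N4), prove the upper bounds of Theorem 1.

## 5 Forcing Memory

Both lower bounds use a ring of states $s_1,\dots,s_N$, with indices modulo $N$. The *move* $(p,p')$ leads from $s_p$ to $s_{p'+1}$. It is *straight* if $p'=p$. Otherwise it is a *chord*, forward if $p'>p$ and backward if $p'<p$.

Consider a machine $\mathcal M$ and an equilibrium with payoffs $u_i$. A *lap* is a stretch $s_1\cdots s_Ns_1$ in the periodic part of the outcome in $\mathcal G\dagger\mathcal M$. Once a lap is fixed, the *colour* of $p$ is the machine's state after it reads $s_p$. Let $Y_i(p)$ be the sum of $w_i+\tau_i-u_i$ over the first $p$ states of the lap.

A chord $(p,p')$ between positions of one colour goes unnoticed, since it enters the same state of $\mathcal G\dagger\mathcal M$ as the straight move from $s_{p'}$. It therefore defines a closed walk $C(p,p')$: take the chord, then follow the outcome back to $s_p$. The return is in the same lap if $p'<p$, and one period later otherwise, where we use a period of length at least $N$. A whole period has sum zero, so
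$$\text{the sum of }w_i+\tau_i-u_i\text{ over }C(p,p')\text{ is }Y_i(p)-Y_i(p').\tag{3}$$

Adding a player with one action and zero weights changes neither $\mathrm{opt}$ nor $\mathrm{opt}_k$. Lower bounds thus extend to larger numbers of players.

### 5.1 Three players

**Theorem 9.** *For all integers $N\ge2$ and $\Delta\ge1$, there is a three-player game with $N+3$ states such that, when strategies read only states, $\mathrm{opt}\ge\Delta$ and $\mathrm{opt}_k\le0$ for all $k<N/20$.*

In this game, reusing a colour at odd positions will force a payment to player 1 and restrict payments to player 2. Reusing a colour at even positions will do the opposite.

**Construction 3.** Besides the ring, there are an initial state and absorbing states $\bot$ and $\top$. At the initial state any player may quit, which leads to $\bot$. Otherwise the play enters $s_1$.

The *referee* at $s_p$ is player 1 if $p$ is odd, and player 2 if $p$ is even. The other two players form the *pair*. Each member of the pair chooses a residue modulo $N$, and their sum *names* a position $t\in\{1,\dots,N\}$. The referee has the following actions.

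- $\mathsf{forward}$: the move is $(p,t)$ if $t>p$ and $t\equiv p\pmod 2$, and is straight otherwise.
- $\mathsf{backward}$: the same, with $t<p$.
- $\mathsf{jump}(p')$, for $p'\ge p$ of the same parity as $p$: the move is $(p,p')$ if $t=p$. Otherwise the play enters $\top$.

Put $K=4N\Delta$ and $h_p=K(7N)^p$. If position $p$ has referee $i$ and pair $\{j,3\}$, define
$$X_i(p)=-Kp,\qquad X_j(p)=h_p,\qquad X_3(p)=-h_p.$$
For every player $i$, let $w_i(s_p)=X_i(p)-X_i(p-1)$, where $X_i(0)=X_i(N)$, except that players 1 and 2 lose a further $NK$ at $s_1$. Let $w_g(s_p)=\Delta-\sum_iw_i(s_p)$. Each player has weight $\Delta$ at $\top$. All remaining weights are zero.

*Proof of Theorem 9.* **A large machine.** Use a machine that tracks the ring, pays $NK$ to each of players 1 and 2 once per lap, and stops paying at the first chord. The straight play gives each player $0$ and the designer $\Delta$. We make it an equilibrium outcome.

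Nobody quits, and the pair always names the current position. The referees start with $\mathsf{backward}$ and react to chords as follows.

- **(a)** If a forward chord occurs where the referee was prescribed $\mathsf{backward}$, the other referee plays $\mathsf{forward}$ for ever.
- **(b)** Suppose that the first chord is backward, at a position with referee $i$ and pair $\{j,3\}$. Then $i$ records the sum $S$ of $h_p-h_{p'}$ over later chords $(p,p')$ at his positions. He plays $\mathsf{forward}$ if $S>0$ and $\mathsf{backward}$ otherwise, while $j$ keeps playing $\mathsf{backward}$. This lasts until a chord occurs at a position of $j$. If that chord is forward, (a) applies.
- **(c)** If that chord is backward, both referees play $\mathsf{backward}$ for ever.

While $i$ obeys (b), we have $|S|\le h_N$, so these strategies have finite memory. No deviator can reach $\top$, and quitting pays $0$.

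Call $X_i(p)-X_i(p')$ the *gain* of the move $(p,p')$ for $i$. Up to a bounded term, a player's total weight is the sum of his gains, less his extra losses at $s_1$.

A deviator $j\in\{1,2\}$ who causes a chord either remains in (b), as a member of the pair, or triggers (a) against himself. In (b), his gains sum to $S$, which is bounded. In (a), all chords are forward. Those at the other referee's positions have negative gain, and those at his own gain less than $NK$ in total between visits to $s_1$.

Player 3 either remains in (b), where his gains sum to $-S$, or reaches (c), where every chord has negative gain for him. So no deviation pays more than $0$, and $\mathrm{opt}\ge\Delta$.

**Small machines.** Suppose that a $k$-state machine has an equilibrium with $u_g>0$. Quitting shows that every $u_i\ge0$. The outcome stays on the ring, so $u_1+u_2+u_3=\Delta-u_g<\Delta$. Hence no player can reach $\top$ by deviating. This has two consequences.

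- After a history that the current referee can produce, the pair names the current position. The referee can thus go straight or take any forward chord.
- After a history that a member of the current pair can produce, the referee does not jump. That member can thus go straight or take any chord in the direction that the referee chooses.

Both apply along the outcome, which is therefore straight. The average total reward per lap is $2NK+N\sum_iu_i\le3NK$. Fix a lap whose total reward, on $s_1,\dots,s_N$, is at most $3NK$.

For $p<p'$, let $R_i(p,p')$ be the reward of $i$ on $s_{p+1},\dots,s_{p'}$ in this lap. Then
$$Y_i(p')-Y_i(p)=X_i(p')-X_i(p)+R_i(p,p')-(p'-p)u_i,\tag{4}$$
where $0\le(p'-p)u_i\le K/4$. A *group* is the set of positions with a given colour and parity. There are at most $2k$ groups.

*Claim 1. If $q<q'$ lie in one group and have referee $j$, then $R_j(q,q')\ge K$.*

Player $j$ can repeat $C(q,q')$ for ever, so $Y_j(q)\le Y_j(q')$ by (3). Now (4) gives $R_j(q,q')\ge K(q'-q)$.

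*Claim 2. If $p<p'<p''$ lie in one group and have pair $\{j,3\}$, then $R_j(p,p')<K$.*

Suppose not. Consider the path that follows the outcome to $s_{p'}$ in the fixed lap. Each time it is there, it takes $C(p',p)$ if the referee plays $\mathsf{backward}$, and $C(p',p'')$ if he plays $\mathsf{forward}$. The referee reads only states and has finite memory. So this is a single ultimately periodic path, and each of $j$ and $3$ can produce it.

Put $\eta=h_{p'}-h_p$ and $\eta'=h_{p''}-h_{p'}$. Then $\eta\ge K$ and $\eta'\ge(49N^2-1)h_{p'}>36N\eta$. By (4), the sums in (3) have the following lower bounds.

| | player $j$ | player 3 |
|---|---|---|
| $C(p',p)$ | $\eta+3K/4$ | $-\eta-K/4$ |
| $C(p',p'')$ | $-\eta'-3NK$ | $\eta'-3NK$ |

Weight the first column by $\eta+K/4$ and the second by $\eta+K/2$. The first row then totals $(\eta+K/4)K/4>0$. The second totals at least $\eta'K/4-9NK\eta>0$. So on this path at least one of $j$ and $3$ earns more than in the equilibrium. This contradiction proves the claim.

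**Counting.** Cut $1,\dots,N$ from left to right into windows, closing a window as soon as it contains two members of one group. At most $2k$ positions are left over. In each closed window, mark the positions whose parity differs from that of the repeated group. They lie in distinct groups. They also make up at least a third of the window, since its length is at least three.

Suppose that some group has four marked members $p_1<p_2<p_3<p_4$, with pair $\{j,3\}$. They lie in different windows. The window of $p_2$ lies strictly between $p_1$ and $p_3$, and it contains two members $q<q'$ of a group with referee $j$. Claim 1, and Claim 2 applied to $p_1,p_3,p_4$, give
$$K\le R_j(q,q')\le R_j(p_1,p_3)<K,$$
which is impossible. So at most $6k$ positions are marked, and $N\le18k+2k=20k$. ∎

### 5.2 The polylogarithmic bound

**Theorem 10.** *For all integers $n,d,\Delta\ge1$, there is an $n$-player game with at most $2^{dn}$ states such that $\mathrm{opt}\ge\Delta$ and $\mathrm{opt}_k\le0$ for all $k<(d/2)^n$. This holds with or without public actions.*

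**Construction 4.** Let $T$ be the complete binary tree with $d$ levels. Put $N=|T|^n$, $B=N+1$ and $K=N\Delta$. Assign an interval $J(x)$ to each node. The root has $[0,B^{d-1}]$. The left and right children of $x$ have the subintervals of length $|J(x)|/B$ at the left and right ends of $J(x)$.

We use two orders on $T$, each extended lexicographically to tuples.

- The *time order* lists a node, then its right subtree, then its left subtree. It identifies $T^n$ with the positions $1,\dots,N$.
- The *rank order* lists the left subtree, then the node, then the right subtree. We write $\mathrm{rk}$ for the index of a tuple in this order, among tuples of its length.

For $p=(p_1,\dots,p_n)$, put
$$[a_i(p),b_i(p)]=J(p_i)-B^d\,\mathrm{rk}(p_1,\dots,p_{i-1}).$$
Allow the move $(p,p')$ if $\mathrm{rk}(p)\le\mathrm{rk}(p')$ and $a_i(p')\le b_i(p)$ for every $i$. Every state also leads to an absorbing state $\bot$ with zero weights. The initial state is $s_1$, and
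$$w_i(s_p)=K\big(a_i(p-1)-b_i(p)\big),$$
$$w_g(s_p)=\Delta-\sum_iw_i(s_p)+2N\Delta\big(\mathrm{rk}(p)-\mathrm{rk}(p-1)\big).$$
Actions are residues modulo $N+1$. At each state their sum determines the successor, through a surjection onto the allowed successors. Thus every player can produce every ultimately periodic path, against any profile.

*Proof of Theorem 10.* On a closed walk in the ring, we can regroup the weights by moves. A move $(p,p')$ contributes $K(a_i(p')-b_i(p))\le0$ to $w_i$. It contributes $\Delta-2N\Delta(\mathrm{rk}(p')-\mathrm{rk}(p))$ to $w_g+\sum_iw_i$.

Consider the machine that refunds each player's deficit after every straight lap, and stops paying at the first other move. The straight play is then an equilibrium outcome worth $\Delta$ to the designer. So $\mathrm{opt}\ge\Delta$.

Now suppose that a $k$-state machine has an equilibrium with $u_g>0$. The outcome avoids $\bot$, and every $u_i\ge0$. If $f$ is the frequency of chords in the outcome, then
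$$0<u_g+\sum_iu_i\le\Delta(1-2Nf).$$
Hence $u_i<\Delta$ and $f<1/(2N)$. The periodic part thus contains $2N$ consecutive straight moves, and so a lap. By (3), every allowed chord $(p,p')$ within one colour satisfies $Y_i(p)\le Y_i(p')$ for all $i$.

Call positions $p,q,r$ a *fork* if, for some $i$, they agree before coordinate $i$, while $p_i$ and $r_i$ lie in the left and right subtrees of $q_i$, respectively. We claim that no fork has a single colour.

The chords $(p,q)$ and $(q,r)$ are allowed. Indeed, the rank increases along each of them. The intervals of the players $j\le i$ intersect. For $j>i$, the shift places the second interval wholly to the left of the first. A fork of one colour would therefore have $Y_i(p)\le Y_i(r)$.

On the other hand, $r$ precedes $p$ in time. Put $\lambda=|J(q_i)|/B\ge1$. Every position $t$ between $r$ and $p$ has $t_i$ strictly below $q_i$, so $b_i(t)-a_i(t)\le\lambda$. Also $a_i(r)-b_i(p)\ge(B-2)\lambda=(N-1)\lambda$. Therefore
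$$\sum_{t=r+1}^{p}w_i(s_t)=K\Big(a_i(r)-b_i(p)-\sum_{r<t<p}\big(b_i(t)-a_i(t)\big)\Big)\ge K\lambda\ge K .$$
Rewards are non-negative, so $Y_i(p)-Y_i(r)\ge K-Nu_i>0$. This proves the claim.

Give a node at depth $h$ the mass $2^{-h}$, and give a tuple the product of the masses of its coordinates. Then $T^n$ has mass $d^n$.

Consider a set of nodes in which no member has members in both of its subtrees. Its mass is at most $2$, by induction on $d$. The bound is $(2+2)/2$ if the root is absent, and $1+2/2$ if it is present.

Within one colour, the coordinates that can follow a given prefix form such a set. Summing over one coordinate at a time shows that each colour has mass at most $2^n$. Hence $k\ge(d/2)^n$. ∎

To complete the proof of Theorem 1, let $\Delta$ grow, taking $N=m-3$ in Theorem 9 and $d=\lfloor(\log m)/n\rfloor$ in Theorem 10. For turn-based games, use the one-player case of Theorem 10.

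## 6 Conclusion

For each fixed number of players, we have determined, up to constant factors, the memory that an optimistic designer without a cap needs in order to keep her loss bounded. Linear memory always suffices, because the players can enforce the proportions in which cycles are mixed. It can be necessary with three players, because one of them may have to restrain two suspects at once. When the players know whom to punish, polylogarithmic memory is enough.

**Future work.** The right dependence on a growing number of players remains open. Construction 3 uses weights of exponential magnitude, though of polynomial bit length, and we do not know whether small weights can force linear memory. It would also be interesting to determine the full trade-off between memory and budget, whose two ends are given by Theorem 1 and Appendix A.1.

## A Appendix

### A.1 On a binding budget

**Proposition 11.** *If all machines must have budget $1$, then for every $k$ the loss of $k$-state machines is unbounded over one-player games with two states.*

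*Proof.* The player starts at $a$ and chooses the next state freely from $\{a,b\}$. The weights $(w_1,w_g)$ are $(0,0)$ at $a$ and $(-D,D(\Delta+1))$ at $b$, where $D>2k$. Paying $1$ per step for as long as the play follows $(a^{D-1}b)^\omega$ makes that path an equilibrium outcome worth $\Delta$.

With $k$ states, every simple cycle of $\mathcal G\dagger\mathcal M$ through $b$ has length at most $2k$, and so has negative mean for the player. An equilibrium outcome has maximal mean, which is non-negative, and every simple cycle in its period has that same mean. So it visits $b$ only finitely often, and the designer gets at most $0$. ∎

### A.2 On the worst equilibrium

**Proposition 12.** *If $\mathrm{worstNE}$ replaces $\mathrm{bestNE}$, then for every $k$ the loss of $k$-state machines is unbounded over two-player turn-based games with six states, even with no cap.*

*Proof.* The play begins $x_1x_2a_1$, except that player $i$ may quit at $x_i$ to an absorbing state $\bot$. At $a_1$, player 1 stays or *advances* to $a_2$. At $a_2$, player 2 returns to $a_1$ or *advances* to $b$. From $b$ the play returns to $a_1$. Put $D=12k$. The weights $(w_1,w_2,w_g)$ are $(D\Delta,D\Delta,-D\Delta)$ at $b$, $(\Delta,\Delta,-2\Delta)$ at $\bot$, and zero elsewhere.

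A large machine pays each player $1$ per step along the target $x_1x_2(a_1^{D-2}a_2b)^\omega$. If player $j$ is the first to leave the target, he is never paid again. As in [3], the other player is then paid to punish him: he receives $D\Delta+1$ per step until he next advances.

The target is an equilibrium outcome, and each player can guarantee $\Delta+1$ by conforming and punishing. If an equilibrium outcome left the target through $j$, the other player would never advance again, and $j$ would get at most $\Delta$. So the target is the only equilibrium outcome, and $\mathrm{worstNE}=-\Delta-2$.

We show that every $k$-state machine has $\mathrm{worstNE}\le-2\Delta$. We may assume that it has an equilibrium $\vec\sigma$ with $u_g>-2\Delta$. The outcome avoids $\bot$, so the option of quitting gives $u_1,u_2\ge\Delta$. Let $f$ be the frequency of $b$, and let $r_i$ be the mean reward of $i$. Then
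$$u_i=fD\Delta+r_i,\qquad fD\Delta+r_1+r_2<2\Delta .$$
Hence $u_i<2\Delta$ and $f>0$.

The period therefore contains a simple cycle of $\mathcal G\dagger\mathcal M$ through $b$, of length at most $6k=D/2$. On this cycle each player gets at least $2\Delta$, and the designer at most $-2\Delta$. Let the players follow the outcome to this cycle and repeat it. The new path visits only states of $\mathcal G\dagger\mathcal M$ that the old outcome visits. So they can answer any deviation by $i$ with a continuation of $\vec\sigma$, which holds him to $u_i$. The new path is thus an equilibrium outcome, and the loss is at least $\Delta-2$. ∎
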